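# A Bounded and Unbiased Score for Differentially Private Discrete-Time Survival Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete-time survival regression, a patient contributes one logistic loss for each of up to $q$ time intervals. Nguyên and Hui protect such a record either by adding noise proportional to $q$, or by passing the loss through a bounded sanitizer, which biases the estimate. In this work, we ask whether a sanitizer can remove the factor $q$ with no bias at all. We show that no smooth loss function can do so while retaining its curvature, but that an estimating function can. Our *windowed score* has norm at most 7, is exactly unbiased under unknown censoring, and is more than 98% efficient for every design. From every parameter, it also points towards the truth on average, by an amount controlled by the Hellinger distance. As a result, we determine the minimax rate of locally private survival regression up to absolute constants. The rate does not depend on $q$, even logarithmically.

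## 1 Introduction

Discrete-time survival models describe the probability that a patient fails in each of $q$ intervals, given survival up to that interval. A long follow-up produces many likelihood terms, and a private algorithm has to hide them all at once.

Nguyên and Hui [1] give two ways of doing this. Their perturbation approaches use a gradient sensitivity of order $q$. Their sampling approach replaces the loss $\ell$ by $v\tanh(\ell/v)$, which is bounded but changes the population minimizer. This suggests that one must choose between sensitivity and bias.

In this paper, we show that the choice disappears once the update need not be a gradient. We measure time by the patient's fitted cumulative hazard, and subtract from each feature vector its value $v$ units earlier. The resulting score $g$ telescopes, so it is bounded. The main difficulty is to show that the subtraction creates no false solutions. For $v=5$, we prove that every candidate $f$ and true parameter $f^*$ satisfy

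$$\|g(f)\|\le 7,\qquad \mathbb E_{f^*}\langle g(f),f-f^*\rangle\ \ge\ \tfrac1{40}H^2(P_{f^*},P_f),\tag{1}$$

where $H$ is the Hellinger distance. We need no bound on the parameters, the cumulative hazard or the amount of censoring.

Our contributions are the following:

- We construct the windowed score and prove an exponential form of (1) (Theorem 4.5). Its efficiency is at least $1-e^{1-v}$ for all covariate and censoring distributions (Theorem 6.2).
- For $n$ patients, dimension $d$ and $\|f^*\|\le R$, we show that the minimax squared Hellinger risk under $\epsilon$-local privacy is
$$\Theta\left(\min\left\{\frac{R\sqrt d}{\epsilon\sqrt n},\ \Big(\frac{R^2}{\epsilon\sqrt n}\Big)^{2/3}\right\}\right)$$
for every $q$, provided $\epsilon\le1$ and $1\le R^2\le\min(d,\epsilon\sqrt n)$. We also obtain the optimal privacy term under central concentrated privacy (Theorem 6.1).
- We show that, with one baseline parameter per interval, a smooth loss whose gradient satisfies the second inequality of (1) has gradients of size $\Omega(q)$ (Theorem 6.3).

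Section 2 reviews related work and Section 3 fixes the model. Section 4 introduces the windowed score, and Section 5 uses it in two private algorithms. Section 6 evaluates their optimality, and Section 7 concludes.

## 2 Related Work

The closest work is [1]. General results on private convex optimization [2] scale with the Lipschitz constant of the loss, so they also carry the factor $q$.

Hung and Yu [3, 4] study private estimation and testing in the Cox model. Their estimation rates allow a nonparametric baseline and are optimal up to logarithms. They assume bounded hazards and a constant probability of remaining at risk to the end, and their gradient noise grows exponentially with the coefficient norm. Our model and risk differ from theirs, and we need neither assumption. Egéa and Escobar-Bach [5] consider local privacy for the failure indicator alone, whereas we protect the whole record. Without privacy, Chen et al. [6] use normalized gradients to remove the sequence length from coverage bounds for autoregressive models.

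Robust estimating equations for censored data have a long history [7, 8, 9], and boundedness together with unbiasedness is not new in itself. To our knowledge, the windowed construction, the global inequality (1) and the uniform efficiency bound are new.

We borrow several ideas. Learning from updates that merely correlate with $f-f^*$ is the principle of GLM-tron [10]. Our use of exponential inequalities follows Zhang [11]. Lemma 4.3 is a form of the Hellinger chain rule of Jayram [12]. The random projection and the hard instance in Section 6.1 follow Arora et al. [13], who treat single-response models.

### 2.1 Differential Privacy

Two data sets are neighbors if they differ in one record. An algorithm is *$\epsilon$-differentially private* if its output probabilities on neighbors differ by a factor of at most $e^\epsilon$.

It is *$\epsilon$-locally private* if each patient in turn releases one $\epsilon$-differentially private message about their own record, and the output is computed from the messages. Each patient's mechanism may depend on earlier messages. This implies $\epsilon$-differential privacy.

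An algorithm is *$\rho$-zCDP* [14] if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighbors is at most $\rho\alpha$.

Throughout, $0<\epsilon\le1$, and $C$ denotes an absolute constant that may change between uses.

### 2.2 Discrete-time Survival Analysis

Patients are independent and identically distributed. Each has a random *profile*, which determines feature vectors $x^1,\dots,x^q$ in the unit ball of $\mathbb R^d$ and a censoring time $c\in\{1,\dots,q\}$. The distribution of the profile is arbitrary and unknown.

Given the profile, the failure time $T$ has hazards $p_s=\Pr(T=s\mid T\ge s)$ and survival probabilities $S_s=\prod_{r\le s}(1-p_r)$. The observed record is $z=(x^1,\dots,x^t,t,\delta)$, where $t=\min(T,c)$ and $\delta=\mathbf 1\{T\le c\}$. We write $y_s=\mathbf 1\{s=t,\ \delta=1\}$.

For two conditional laws $P,Q$ of $(t,\delta)$, let
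$$H^2(P,Q)=\mathbb E\sum_{t,\delta}\Big(\sqrt{P(t,\delta)}-\sqrt{Q(t,\delta)}\Big)^2,$$
where the expectation is over the profile. The divergence $\mathrm{KL}(P\|Q)$ is averaged in the same way. Then $H$ obeys the triangle inequality, and $H^2\le \mathrm{KL}$.

## 3 Discrete-Time Regression Model

The model $P_f$ has hazards $h_s=1/(1+e^{-\langle f,x^s\rangle})$. Up to scaling, [1] takes $x^s=(A_s,x)$, where $A_s$ is a spline basis and $x$ holds the covariates. The negative log-likelihood $\ell$ has gradient
$$\nabla\ell(f;z)=\sum_{s\le t}(h_s-y_s)\,x^s .$$

The sanitizer $C_v(\ell)=v\tanh(\ell/v)$ is biased already for $q=d=1$ and $x^1=1$. At a true hazard $p$, the expected sanitized loss has derivative
$$p(1-p)\big[C_v'(-\log(1-p))-C_v'(-\log p)\big],$$
which vanishes only at $p=1/2$.

## 4 Proposed Windowing Approach

### 4.1 The Windowed Score

Fix $v\ge5$ and a parameter $f$. Let $\Lambda_s=h_1+\dots+h_s$ and $I_s=[\Lambda_{s-1},\Lambda_s)$, with $\Lambda_0=0$. We identify a sequence $(\phi_s)$ with the step function $\phi(\lambda)$ that equals $\phi_s$ on $I_s$ and $0$ for $\lambda<0$. Its *lag* is
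$$\tilde\phi_s=\frac1{h_s}\int_{I_s}\phi(\lambda-v)\,d\lambda .$$
Since $h_s<v$, the lag involves only earlier terms of the sequence. Moreover,
$$\sum_{s\le k}h_s(\phi_s-\tilde\phi_s)=\int_{\Lambda_k-v}^{\Lambda_k}\phi(\lambda)\,d\lambda.\tag{2}$$

The **windowed score** is
$$g(f;z)=\sum_{s\le t}(h_s-y_s)(x^s-\tilde x^s).$$
It can be computed in $O(td)$ operations.

**Lemma 4.1.** *We have $\|g\|\le v+2$ and $\mathbb E_f\,g(f;z)=0$. If $\Lambda_t\le v$, then $g=\nabla\ell$.*

*Proof.* By (2), $g=\int_{\Lambda_t-v}^{\Lambda_t}x(\lambda)\,d\lambda-\delta(x^t-\tilde x^t)$, which gives the bound. Given the profile, $x^s-\tilde x^s$ is fixed and $\mathbf 1\{t\ge s\}(h_s-y_s)$ has mean zero under $P_f$. If $\Lambda_t\le v$, all the lags vanish. ∎

Thus a patient with small cumulative hazard is left untouched, which was the purpose of the sanitizer. In the experimental setting of [1], with $q=200$ and three knots, the feature norms are below $1.9$. The gradient sensitivity used there exceeds 440, while the sensitivity of $g$ with $v=5$ is below 27.

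### 4.2 Identification Guarantee

In the next three lemmas we fix the profile and two parameters $f,f^*$. The record is drawn from $P_{f^*}$, which has hazards $p_s$. The quantities $h_s$, $\Lambda_s$ and $I_s$ are computed from $f$. Put
$$u_s=\langle x^s,f-f^*\rangle,\qquad \mu=\langle g(f;z),f-f^*\rangle,\qquad \xi(\lambda)=e^{-u(\lambda)/2}.$$
Then $\xi=1$ for $\lambda<0$, and the logit link gives
$$p_s(1-h_s)=\xi_s^2\,h_s(1-p_s).\tag{3}$$

Let $L=\Lambda_{t-\delta}$ and $S(\lambda)=\Pr(L>\lambda)$. Thus $S(\lambda)=S_s$ on $I_s$ for $s\le c$, and $S(\lambda)=0$ for $\lambda\ge\Lambda_c$. Define $\mathcal E=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\int_0^{\Lambda_c}\big(S(\lambda)-S(\lambda+v)\big)(\xi(\lambda)-1)^2\,d\lambda,\qquad
\mathcal E_2=\int_0^{\Lambda_c} S(\lambda)\big(\xi(\lambda)-\xi(\lambda-v)\big)^2\,d\lambda .$$
We first control $\mu$ by $\mathcal E$, and then compare $\mathcal E$ with $H^2=H^2(P_{f^*},P_f)$.

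**Lemma 4.2.** $\ \mathbb E\,e^{-\mu/(2v+2)}\le 1-\mathcal E/(2v+2)$.

*Proof.* Applying (2) to the $t-\delta$ intervals survived gives
$$-\mu=\int_{L-v}^{L}\log\xi(\lambda)^2\,d\lambda+\delta\,\frac{1-h_t}{h_t}\int_{I_t}\log\frac{\xi(\lambda-v)^2}{\xi(\lambda)^2}\,d\lambda .$$
Write this as $\int\log F\,dm$. Here $m$ is a random measure on the disjoint union of the two domains, and $F$ is the argument of the logarithm on each. The mass of $m$ is at most $v+1$.

A point $\lambda\ge0$ lies in the first domain with probability $S(\lambda)-S(\lambda+v)$. By (3), the probability of an observed failure at $s\le c$, multiplied by $(1-h_s)/h_s$, equals $S_s\xi_s^2$. Hence, for any function $G$ with $G(1)=0$,
$$\mathbb E\int G(F)\,dm=\int_0^{\Lambda_c}\left[\big(S(\lambda)-S(\lambda+v)\big)G\big(\xi(\lambda)^2\big)+S(\lambda)\,\xi(\lambda)^2\,G\Big(\frac{\xi(\lambda-v)^2}{\xi(\lambda)^2}\Big)\right]d\lambda .$$

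For $G(F)=(\sqrt F-1)^2$, this equals $\mathcal E$. For $G(F)=F-1$, it equals
$$\int_0^{\Lambda_c}\Big[S(\lambda)\big(\xi(\lambda-v)^2-1\big)-S(\lambda+v)\big(\xi(\lambda)^2-1\big)\Big]d\lambda ,$$
which is zero by a shift of variable.

Now pad $m$ to mass $v+1$ with an atom at which $F=1$. Jensen's inequality gives
$$e^{-\mu/(2v+2)}\le1+\frac1{v+1}\int(\sqrt F-1)\,dm=1+\frac1{2v+2}\int\big[(F-1)-(\sqrt F-1)^2\big]dm .$$
Taking expectations proves the lemma. ∎

For $0\le a\le\Lambda_c$, let $K(a)=\int_0^aS(\lambda)(\xi(\lambda)-1)^2\,d\lambda$.

**Lemma 4.3.** *We have $H^2\le20K(\Lambda_c)$, and $H^2\le20K(\Lambda_j)+4S_j$ for every $j\le c$.*

*Proof.* Let $\rho_s=\sqrt{p_sh_s}+\sqrt{(1-p_s)(1-h_s)}$. By (3),
$$1-\rho_s\le1-\rho_s^2=\Big(\sqrt{p_s(1-h_s)}-\sqrt{h_s(1-p_s)}\Big)^2=(1-p_s)h_s(\xi_s-1)^2 .$$
Therefore $\sum_{s\le j}S_{s-1}(1-\rho_s)\le K(\Lambda_j)$.

Let $r_k=\prod_{s\le k}\sqrt{(1-h_s)/(1-p_s)}$, and let $H_k$ be the Hellinger distance when follow-up ends at $k$. Observing interval $s$ lowers the affinity $\sum\sqrt{P_{f^*}P_f}$ by $S_{s-1}r_{s-1}(1-\rho_s)$. The outcome "survives interval $k$" contributes $S_kr_k$ to the affinity. Hence
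$$H_k^2=2\sum_{s\le k}S_{s-1}r_{s-1}(1-\rho_s),\qquad H^2\le H_k^2+2S_kr_k,\qquad S_k(r_k-1)^2\le H_k^2 .$$

Let $k$ be the first index up to $j$ with $r_k>2$, or $k=j$ if there is none. Then $H_k^2\le4K(\Lambda_j)$.

**Case 1:** $r_k>2$. Then $r_k\le2(r_k-1)^2$, so $H^2\le5H_k^2\le20K(\Lambda_j)$.

**Case 2:** $r_k\le2$. Then $k=j$ and $H^2\le4K(\Lambda_j)+4S_j$. If $j=c$, the last term is not needed because $H=H_c$. ∎

**Lemma 4.4.** $\ H^2\le40\,\mathcal E$.

*Proof.* **Case 1:** $S(\lambda+v)\le S(\lambda)/2$ for all $\lambda\ge0$. Then $K(\Lambda_c)\le2\mathcal E_1$, and Lemma 4.3 applies.

**Case 2:** Otherwise, let $a\ge0$ be the smallest point with $S(a+v)>S(a)/2$. It exists because $S$ is a right-continuous step function. We have $a\in I_j$ and $a+v\in I_k$ for some $j<k\le c$.

By Minkowski's inequality and a shift of variable,
$$\sqrt{K(a+v)}\le\sqrt{\mathcal E_2}+\Big(\int_0^aS(\lambda+v)(\xi(\lambda)-1)^2\,d\lambda\Big)^{1/2}\le\sqrt{\mathcal E_2}+\sqrt{\mathcal E_1}.$$
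The last step uses $S(\lambda+v)\le S(\lambda)-S(\lambda+v)$ on $[0,a)$. Thus $K(a+v)\le2\mathcal E$.

The interval $J=[\Lambda_j,a+v)$ has length at least $v-1\ge4$, but little true hazard accumulates on it. Indeed, by (3),
$$\int_J\xi^2\le\sum_{s=j+1}^k\frac{p_s}{1-p_s}\le\prod_{s=j+1}^k\frac1{1-p_s}-1=\frac{S_j}{S_k}-1<1 .$$
So $\|\xi-1\|_{L^2(J)}\ge2-1=1$. Since $S>S_j/2$ on $J$,
$$K(\Lambda_j)+S_j/2\le K(a+v)\le2\mathcal E .$$
Lemma 4.3 now gives the result. ∎

**Theorem 4.5.** *For every $q$, every profile distribution, every $v\ge5$ and all $f,f^*\in\mathbb R^d$,*
$$\mathbb E_{f^*}\exp\Big(-\frac{\langle g(f;z),f-f^*\rangle}{2v+2}\Big)\le1-\frac{H^2(P_{f^*},P_f)}{80(v+1)} .$$
*In particular, $\mathbb E_{f^*}\langle g(f;z),f-f^*\rangle\ge H^2(P_{f^*},P_f)/40$.*

*Proof.* Combine Lemmas 4.2 and 4.4 and average over the profile. The second claim follows from $e^{-x}\ge1-x$. ∎

## 5 Perturbation Approaches

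### 5.1 Proposed Algorithms

We take $v=5$, so that $\|g\|\le7$. Let $\mathrm{Proj}$ be the projection onto the ball of radius $R$.

We use the $\ell_2$ randomizer of Duchi, Jordan and Wainwright [15]. For an absolute constant $C_0$, it is an $\epsilon$-differentially private map from vectors $w$ with $\|w\|\le7$ to random vectors $Z$ with $\mathbb EZ=w$ and $\|Z\|\le C_0\sqrt d/\epsilon$.

**Algorithm 1: Local Windowed Perturbation**

1. Set $M=n$, $\Gamma=C_0\sqrt d/\epsilon$, $\eta=R/(\Gamma\sqrt M)$ and $f_1=0$.
2. For $i=1,\dots,M$, patient $i$ releases the randomized version $Z_i$ of $g(f_i;z_i)$. Set $f_{i+1}=\mathrm{Proj}(f_i-\eta Z_i)$.
3. Output $\hat f=f_i$ for a uniformly random $i\le M$.

**Algorithm 2: Central Windowed Perturbation**

1. Set $M=n^2$, $\Gamma=16\sqrt d/\epsilon$, $\eta=R/(\Gamma\sqrt M)$ and $f_1=0$. Let $\hat g(f)=\frac1n\sum_{j}g(f;z_j)$.
2. For $i=1,\dots,M$, round each coordinate of $f_i$ towards zero to a multiple of $\sqrt d/n$, giving $\bar f_i$. Set $Z_i=\hat g(\bar f_i)+\mathcal N(0,(14/\epsilon)^2\mathbb I)$ and $f_{i+1}=\mathrm{Proj}(f_i-\eta Z_i)$.
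3. Output $\hat f=\bar f_i$ for a uniformly random $i\le M$.

### 5.2 Privacy Guarantee

**Theorem 5.1.** *Algorithm 1 is $\epsilon$-locally private. Algorithm 2 is $(\epsilon^2/2)$-zCDP.*

*Proof.* Algorithm 1 uses each record once, through the randomizer. In Algorithm 2, $\hat g$ has sensitivity $\Delta=14/n$. Gaussian noise of variance $\sigma^2$ gives $\Delta^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition [14]. Each of the $n^2$ steps costs $\epsilon^2/(2n^2)$. ∎

### 5.3 Accuracy Guarantee

The next result does not assume that the model is correct. It therefore covers the error of a spline approximation to the baseline.

**Theorem 5.2.** *Let the true law $P$ have arbitrary hazards, and let $\mathcal A=\inf_{\|f\|\le R}\mathrm{KL}(P\|P_f)$. Then*
$$\mathbb E\,H^2(P,P_{\hat f})\le C\Big(\mathcal A+\frac{R\sqrt d}{\epsilon\sqrt n}\Big)\quad\text{for Algorithm 1},$$
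$$\mathbb E\,H^2(P,P_{\hat f})\le C\Big(\mathcal A+\frac{R\sqrt d}{\epsilon n}+\frac dn\log\Big(e+\frac{Rn}d\Big)\Big)\quad\text{for Algorithm 2}.$$

*Proof.* Fix $f^\circ$ with $\|f^\circ\|\le R$, and let $\kappa=\mathrm{KL}(P\|P_{f^\circ})$. Since $H^2(P,P_f)\le2\kappa+2H^2(P_{f^\circ},P_f)$, it suffices to bound the last term.

In both algorithms $\mathbb E\|Z_i\|^2\le\Gamma^2$, and
$$\|f_{i+1}-f^\circ\|^2\le\|f_i-f^\circ\|^2-2\eta\langle Z_i,f_i-f^\circ\rangle+\eta^2\|Z_i\|^2 .$$
Summing gives
$$\frac1M\sum_i\mathbb E\langle Z_i,f_i-f^\circ\rangle\le\frac{R\Gamma}{\sqrt M}.\tag{4}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_PW\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^W.\tag{5}$$

*Algorithm 1.* Theorem 4.5 and (5) give, for each fixed $f$,
$$\mathbb E_P\langle g(f;z),f-f^\circ\rangle\ge H^2(P_{f^\circ},P_f)/40-12\kappa .$$
The iterate $f_i$ is independent of $z_i$, and the randomizer is unbiased. Substituting in (4) proves the first bound.

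*Algorithm 2.* Rounding moves a point by at most $d/n$, so (4) gives
$$\mathbb E\langle\hat g(\hat f),\hat f-f^\circ\rangle\le\frac{16R\sqrt d}{\epsilon n}+\frac{7d}n .$$
Let $\mathcal G$ be the set of grid points in the ball. They correspond to integer vectors of $\ell_1$ norm at most $Rn$, so $|\mathcal G|\le(2e(1+Rn/d))^d$. Put
$$W=\max_{f\in\mathcal G}\Big[\frac n{480}H^2(P_{f^\circ},P_f)-\frac n{12}\langle\hat g(f),f-f^\circ\rangle\Big].$$
For $n$ independent patients from $P_{f^\circ}$, Theorem 4.5 gives $\mathbb Ee^W\le|\mathcal G|$. By (5), under the true law, $\mathbb EW\le n\kappa+\log|\mathcal G|$. Evaluating the bracket at $\hat f\in\mathcal G$ proves the second bound. ∎

## 6 Theoretical Evaluation

We now address three questions: (1) Can any private algorithm be more accurate? (2) How much information does windowing discard? (3) Could a modified loss function have achieved the same?

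### 6.1 Optimal Trade-off between Privacy and Accuracy

The minimax risk is the infimum over private algorithms of $\sup\mathbb EH^2(P_{f^*},\hat P)$. The supremum is over $\|f^*\|\le R$ and all profile distributions. The output $\hat P$ may be any hazard model. Define
$$\Phi(N)=\min\big\{R\sqrt d/N,\ (R^2/N)^{2/3}\big\},\qquad k=\min\big\{d,\lceil(RN)^{2/3}\rceil\big\}.$$

**Theorem 6.1.** *Let $N=\epsilon\sqrt n$ for $\epsilon$-local privacy, and $N=\epsilon n$ for $(\epsilon^2/2)$-zCDP. Suppose $1\le R^2\le\min(d,N)$. For every $q\ge1$:*

1. *The local minimax risk lies between $\Phi(N)/C$ and $C\Phi(N)$.*
2. *The zCDP minimax risk lies between $\Phi(N)/C$ and $C\Phi(N)+C\frac kn\log(e+Rn/k)$. In particular, it has order $\Phi(N)$ when $\epsilon\sqrt k\log(e+Rn)\le R$.*

*The upper bounds are attained in polynomial time.*

*Proof.* Note that $k\ge R^2$ and $\Phi(N)\le R\sqrt k/N\le\sqrt2\,\Phi(N)$.

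*Upper bounds.* If $k=d$, apply Theorem 5.2. Otherwise, draw a public $k\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/k)$ entries. Replace each $x^s$ by $\check x^s=\Pi x^s/2$ if $\|\Pi x^s\|\le2$, and by $\check x^s=0$ if not. Run the algorithm in dimension $k$ with radius $4R$. Privacy holds for every $\Pi$, and it remains to bound $\mathbb E_\Pi\mathcal A$.

Let $f^\circ=2\Pi f^*$ if $\|\Pi f^*\|\le2R$, and $f^\circ=0$ if not. The logit error $\zeta_s=\langle\check x^s,f^\circ\rangle-\langle x^s,f^*\rangle$ satisfies $|\zeta_s|\le5R$. For $a,b$ in the unit ball, Bernstein's inequality for products of Gaussians [16, Section 2.8] gives
$$\Pr\big(|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|>\tau\big)\le2e^{-k\min(\tau^2,\tau)/C}.$$
Apply this to the inner product and to the two norms. Together with $|\zeta_s|\le5R$, it gives $\Pr(|\zeta_s|>\tau)\le6e^{-k\tau^2/(CR^2)}$ for all $\tau>0$. Since $k\ge R^2$, it follows that
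$$\mathbb E_\Pi\big(e^{\zeta_s}-1-\zeta_s\big)\le\mathbb E_\Pi\,\zeta_s^2e^{|\zeta_s|}\le CR^2/k .$$

For each profile, the chain rule for KL divergence gives
$$\mathrm{KL}=\sum_{s\le c}S_{s-1}\big[\log(1-p_s+p_se^{\zeta_s})-p_s\zeta_s\big]\le\sum_{s\le c}S_{s-1}p_s\big(e^{\zeta_s}-1-\zeta_s\big).$$
The weights $S_{s-1}p_s$ do not depend on $\Pi$ and sum to at most 1. Thus $\mathbb E_\Pi\mathcal A\le CR^2/k\le CR\sqrt k/N$, where we used $k\ge(RN)^{2/3}$.

*Lower bounds.* Let $c=1$, $a=R/\sqrt k\le1$ and $\pi=1/(4aN)$. Then $k\pi=k^{3/2}/(4RN)\le1$. Let $x^1$ equal each basis vector $\mathbf e_1,\dots,\mathbf e_k$ with probability $\pi$, and $0$ otherwise. Give the first $k$ coordinates of $f^*$ independent uniform values $\pm a$, and set the rest to zero.

Flipping one sign moves mass $\pi\tau$ between two records, where $\tau=\tanh(a/2)\in[a/3,a/2]$. We claim that this changes the law of the output by at most $1/2$ in total variation.

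Under local privacy, condition on the earlier messages. All message densities lie in $[e^{-\epsilon},e^\epsilon]$ relative to that of a fixed record. So the $\chi^2$ divergence between the two laws of the next message is at most
$$e^\epsilon(e^\epsilon-e^{-\epsilon})^2\pi^2\tau^2\le16\epsilon^2\pi^2\tau^2 .$$
The total KL divergence is therefore at most $16n\epsilon^2\pi^2\tau^2\le1/4$, and Pinsker's inequality proves the claim.

Under zCDP, Pinsker's inequality bounds the total variation on neighbors by $\epsilon/2$. The two samples can be coupled to differ in $n\pi\tau$ records on average. The total variation is therefore at most $n\pi\tau\epsilon/2\le1/16$.

Consequently, any guess of a given sign errs with probability at least $1/4$. The two Bernoulli laws at $\mathbf e_j$ are at Hellinger distance at least $\tau$. Guess the one nearer to $\hat P$. Each error then contributes at least $\pi\tau^2/4$ to $H^2$. The risk is at least $k\pi\tau^2/16\ge R\sqrt k/(576N)$. ∎

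The lower bound uses a single interval. Under local privacy, following patients for arbitrarily many intervals therefore has the same minimax rate as ordinary logistic regression.

### 6.2 Comparison with Maximum Likelihood

Under $P_{f^*}$, let $\mathcal I$ be the Fisher information, $V$ the covariance of $g(f^*;z)$, and $D$ the Jacobian of $f\mapsto\mathbb E_{f^*}g(f;z)$ at $f^*$. As usual, we measure efficiency by comparing the sandwich covariance $D^{-1}VD^{-\top}$ with $\mathcal I^{-1}$.

**Theorem 6.2.** *If $\mathcal I$ is nonsingular, then so are $D$ and $V$, and*
$$D^{-1}VD^{-\top}\preceq(1-e^{1-v})^{-1}\,\mathcal I^{-1}.$$

*Proof.* Let $w_s=x^s-\tilde x^s$, which is bounded and continuous in $f$. We have
$$\mathbb E_{f^*}g(f;z)=\mathbb E\sum_{s\le c}S_{s-1}(h_s-p_s)w_s .$$
At $f=f^*$, the summands of $g$ are martingale differences. With $\omega_s=S_sp_s$, we obtain
$$D=\mathbb E\sum_{s\le c}\omega_sw_s(x^s)^\top,\qquad V=\mathbb E\sum_{s\le c}\omega_sw_sw_s^\top,\qquad\mathcal I=\mathbb E\sum_{s\le c}\omega_sx^s(x^s)^\top .$$

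Give scalar sequences the Hilbert norm $\|\phi\|_\omega^2=\mathbb E\sum_{s\le c}\omega_s\phi_s^2=\mathbb E\int S\phi^2$. If $\lambda\in I_j$ and $\lambda+v\in I_k$, then $\Lambda_k-\Lambda_j\ge v-1$. Since $h_s=p_s$ here, it follows that $S(\lambda+v)\le e^{1-v}S(\lambda)$ for all $\lambda\ge0$.

For $b\ne0$, put $u_s=\langle x^s,b\rangle$. By Jensen's inequality and a shift of variable,
$$\|\tilde u\|_\omega^2\le\mathbb E\int S(\lambda+v)\,u(\lambda)^2\,d\lambda\le e^{1-v}\|u\|_\omega^2 .$$
Hence $b^\top Db=\langle u-\tilde u,u\rangle_\omega>0$ and $b^\top Vb=\|u-\tilde u\|_\omega^2>0$.

The quantity $b^\top D^\top V^{-1}Db$ is the squared norm of the projection of $u$ onto the span of the coordinates of $w$. This span contains $u-\tilde u$. Therefore
$$b^\top D^\top V^{-1}Db\ge\|u\|_\omega^2-\|\tilde u\|_\omega^2\ge(1-e^{1-v})\,b^\top\mathcal Ib .$$
Inverting proves the theorem. ∎

For $v=5$, the efficiency exceeds 98% for every linear combination of the coefficients.

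### 6.3 Comparison with Loss Functions

Consider the features $x^s=(\mathbf e_s+\mathbf e_{q+1})/\sqrt2$ in $\mathbb R^{q+1}$. They describe one baseline parameter per interval and one constant covariate.

**Theorem 6.3.** *Let $\mathcal L(f;z)$ be twice continuously differentiable in $f$, and let $\gamma>0$. Suppose that, for these features, every deterministic censoring time and all $f,f^*$ near $0$,*
$$\mathbb E_{f^*}\langle\nabla\mathcal L(f;z),f-f^*\rangle\ge\gamma H^2(P_{f^*},P_f).$$
*Then $\|\nabla\mathcal L(0;z)\|\ge\gamma q/12$ for some record $z$.*

*Proof.* Letting $f\to f^*$ along every direction shows that $\mathbb E_f\nabla\mathcal L(f;z)=0$ for $f$ near $0$.

Let $G_s^\delta(f)$ be the gradient at the record with $t=s$ and indicator $\delta$, and put $G_0^0=0$. Subtracting the identities for $c=s$ and $c=s-1$ gives
$$h_sG_s^1+(1-h_s)G_s^0=G_{s-1}^0 .$$
With $w_s=G_s^0-G_s^1$, it follows that $\nabla\mathcal L=\sum_{s\le t}(h_s-y_s)w_s$.

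At $f=f^*=0$, the Hessian of the expected loss under censoring time $c$ is therefore
$$\sum_{s\le c}2^{-s-1}\,w_s(0)(x^s)^\top .$$
It is symmetric for each $c$, so each summand is symmetric. Hence $w_s(0)=\beta_sx^s$ for some scalar $\beta_s$.

Take $c=q$, $f^*=0$ and $f=\sqrt2\,\tau\,\mathbf e_s$, which changes only the logit of interval $s$. As $\tau\to0$, the hypothesis becomes
$$2^{-s-1}\beta_s\tau^2\ge\gamma\,2^{-s-1}\tau^2/4+o(\tau^2).$$
Thus $\beta_s\ge\gamma/4$. A patient who survives all $q$ intervals has gradient $\frac12\sum_s\beta_sx^s$ at $0$. Its last coordinate is at least $\gamma q/(8\sqrt2)\ge\gamma q/12$. ∎

The linear gradient sensitivity in [1] is thus unavoidable for losses with this property. The windowed score escapes the bound because its Jacobian need not be symmetric. The theorem does not cover losses that satisfy the inequality only up to an additive error.

## 7 Conclusion

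In this work, we have shown that a survival record of any length can be given constant sensitivity without bias and with almost no loss of efficiency. This yields the minimax rate under local privacy and the optimal privacy term under zCDP, with no dependence on the number of intervals.

We have not optimized the constants or tested the algorithms on data. We have also not determined the sharp sampling term in the central model, or the sharp rates for $R>\sqrt d$. The identity (3) is specific to the logit link, and analogues for the probit and complementary log-log links are left for further work.
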